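# A Short Proof of the Conditional Treewidth Lower Bound for Normal ASP – From 3-SAT in Four Rule Schemas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answer Set Programming (ASP) extends propositional reasoning by demanding that every true atom has a non-circular derivation. Hecher quantified the cost of this demand: unless the Exponential Time Hypothesis (ETH) fails, consistency of normal programs of primal treewidth $k$ cannot be decided in time $2^{o(k\log k)}$ times a polynomial. His proof builds on the lower bound for Disjoint Paths and on specially prepared tree decompositions. We give a short, self-contained proof. Four rule schemas turn a 3-CNF formula with $n$ variables, in polynomial time, into a normal program of pathwidth $O(n/\log n)$ that is consistent exactly if the formula is satisfiable. Since refutations of ETH have recently been announced, we also adapt the reduction to formulas given with a path decomposition of width $p$, obtaining width $O(p/\log p)$. Hence the lower bound, with effective little-o, already follows from the weaker Pathwidth-ETH.

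## 1 Introduction

In Answer Set Programming (ASP), a problem is described by a logic program and solved by computing its answer sets [6]. For *normal* programs, deciding whether an answer set exists (*consistency*) is NP-complete [13], just like propositional satisfiability (SAT). The known algorithms for the two problems differ once structure is taken into account. On instances of treewidth $k$, and up to polynomial factors, SAT can be decided in time $2^{O(k)}$ [16]. For normal and head-cycle-free (HCF) programs, the known bound is $2^{O(k\log k)}$ [5].

The main result of Hecher [7, Theorem 5] states that, unless the Exponential Time Hypothesis (ETH) [9] fails, the latter exponent cannot be lowered to $o(k\log k)$. The proof has two stages. The first is the lower bound of Lokshtanov, Marx, and Saurabh [12] for Disjoint Paths, which rests on the Sparsification Lemma and a chain of intermediate problems. The second converts a tree decomposition into a pair-respecting and then a pair-connected one, and encodes Disjoint Paths along it with eleven rule schemas.

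We replace both stages by one reduction from 3-SAT. Variables are grouped into blocks, and the assignment of a block is represented by *the moment at which one atom is derived*. Each clause chooses a block assignment that satisfies it and requires that atom to be derived at the corresponding moment. If two clauses disagree, their requirements form a positive cycle, which the semantics of ASP rejects.

In October 2026, two preprints announced subexponential algorithms for 3-SAT [1, 15]. If they are correct, every statement that begins with "unless ETH fails" is vacuously true. We do not use these results. Our reductions are unconditional, and they also give the lower bound under a weaker hypothesis.

**Contributions.**

1. We prove the lower bound of [7] in full, for normal and HCF programs and for both treewidth and pathwidth (Section 3). The proof uses four rule schemas and one explicit path decomposition. It needs no sparsification, no earlier hardness result, and no algorithm for computing or transforming decompositions.
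2. We adapt the reduction so that it turns a 3-CNF formula with a given path decomposition of width $p$ into a program of pathwidth $O(p/\log p)$, still in polynomial time (Section 4). This yields the lower bound, with effective little-o, under the Pathwidth-ETH of Lampis and Vasilakis [11].

**Related Work.** The closest work besides [7] is Hecher's later reduction from SAT to normal ASP, which lowers treewidth from $k$ to $O(k/\log k)$ [8]. It already represents assignments by derivation orders and rules out incompatible orders by positive cycles. Its "testing points" are a forerunner of our chains. That reduction has nineteen rule schemas and lists all orderings for each bag, so its output is exponential in $k$. It handles arbitrary tree decompositions of the formula, whereas we treat only path decompositions.

The combinatorial ingredients of our proof are also known. Grouping variables into blocks of logarithmic size is standard [12, 14]. Encoding a value by a position between consecutive reference elements appears in the work of Kim and Gonçalves [10]. Bonamy et al. [3] used such permutation constraints to obtain a treewidth lower bound for Directed Feedback Vertex Set. Casares et al. [4] used them for Rabin games, where they also select one ordering constraint per clause and ask whether a cycle arises. Our Lemma 1 is a variant of these ideas. Our contribution is the observation that they admit a very small ASP encoding of low width.

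In response to the announced refutations, Molter [14] recovered the Disjoint Paths bound, with effective little-o, from $\mathrm{FPT}\neq\mathrm{W}[1]$. That assumption implies the Pathwidth-ETH [11].

## 2 Preliminaries

Logarithms are to base 2. A 3-CNF formula is a nonempty conjunction of distinct clauses with one to three literals each. With $n$ variables it therefore has $O(n^3)$ clauses.

**Answer Set Programming (ASP).** A *normal program* $\Pi$ is a finite set of rules
$$a\leftarrow b_1,\dots,b_i,\neg c_1,\dots,\neg c_j .$$
The head $a$ may be absent. Such a rule is a *constraint*, and a set of atoms violates it if it contains all of $b_1,\dots,b_i$ and none of $c_1,\dots,c_j$. We write $\mathrm{at}(\Pi)$ for the set of atoms of $\Pi$ and $\|\Pi\|\ge|\mathrm{at}(\Pi)|$ for its size. About HCF programs we only need that they include all normal programs.

For a set $M$ of atoms, the *reduct* $\Pi^M$ arises by deleting each rule with a literal $\neg c$ such that $c\in M$, and erasing the negative literals of the other rules. A *derivation* is a sequence of distinct atoms, each the head of a rule of $\Pi^M$ whose body atoms all occur earlier. The set $M$ is an *answer set* if it violates no constraint of $\Pi$ and consists exactly of the derivable atoms. This is the usual definition [6], since the derivable atoms form the least model of the rules of $\Pi^M$ that have a head. All derivable atoms can be listed in a single derivation.

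**Tree Decompositions (TDs).** The *primal graph* of a program has the atoms as vertices, and two atoms are adjacent if they share a rule. For formulas, read variables and clauses instead. A *tree decomposition* assigns a set of vertices, called a *bag*, to each node of a tree. Every vertex and every edge must lie in some bag, and the nodes whose bags contain a given vertex must be connected. The *width* is the largest bag size minus one, and the *treewidth* is the least possible width. Allowing only paths as trees gives *path decompositions* and *pathwidth*. Thus treewidth is at most pathwidth.

**Hypotheses.** Up to an additive constant, a function in $o(\varphi(k))$ is bounded by $\varphi(k)/g(k)$ for some non-decreasing, unbounded $g$ with positive integer values. We write $o_{\mathrm{eff}}$ (*effective* little-o) if $g$ can be chosen computable.

*ETH* [9] asserts that, for some $\delta>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{\delta n})$. The *Pathwidth-ETH* (pw-ETH) [11] asserts that 3-SAT cannot be decided in time $2^{o_{\mathrm{eff}}(p)}\cdot\mathrm{poly}(n)$ when a path decomposition of the primal graph, of width $p$ and polynomial size, is supplied.

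## 3 Why Derivation Orders Save a Logarithmic Factor

Let $F=C_1\wedge\dots\wedge C_m$ be a 3-CNF formula whose variables are partitioned into $b$ *blocks* of size at most $\ell$. Put $d:=2^\ell$, and number the truth assignments of each block $B$ by $1,\dots,2^{|B|}$. We will choose $\ell$ at the end.

**Assignments as paths.** Let $V$ consist of the $b$ blocks and the *marks* $0,1,\dots,d$. We represent the $v$-th assignment of block $B$ by the directed path
$$P_{B,v}:\qquad 0\to\dots\to v-1\to B\to v\to\dots\to d .$$
Let $\mathcal P_j$ be the set of all $P_{B,v}$ such that the $v$-th assignment of $B$ makes a literal of $C_j$ true. A clause meets at most three blocks, so $1\le|\mathcal P_j|\le 3d$.

A *selection* is a tuple $(P_1,\dots,P_m)$ with $P_j\in\mathcal P_j$ for all $j$. It is *acyclic* if the digraph on $V$ formed by the edges of $P_1,\dots,P_m$ has no directed cycle.

**Example 1.** Let $F=(x_1\vee x_2\vee x_3)\wedge(\neg x_1\vee\neg x_3\vee x_4)$, with blocks $A=\{x_1,x_2\}$ and $B=\{x_3,x_4\}$. Number the assignments $00,01,10,11$ by $1,2,3,4$. The selection $(P_{A,3},P_{B,1})$ has the topological order $0,B,1,2,A,3,4$ and describes the satisfying assignment $1000$. The selection $(P_{A,3},P_{A,1})$ assigns two different values to $A$ and contains the cycle $A\to1\to2\to A$.

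**Lemma 1 (Acyclicity).** *$F$ is satisfiable if and only if there is an acyclic selection.*

*Proof.* "$\Rightarrow$": Take a satisfying assignment, and let $v_B$ be the number of its restriction to block $B$. For each clause, take a block $B$ containing the variable of a true literal, and select $P_{B,v_B}$. Place each mark $i$ at position $i$ and each block $B$ at position $v_B-\frac12$. Every selected edge leads to a strictly larger position, so there is no cycle.

"$\Leftarrow$": An acyclic selection cannot contain both $P_{B,v}$ and $P_{B,v'}$ with $v<v'$. Indeed, the first path leads from $B$ to $v'-1$, and the second has an edge from $v'-1$ to $B$. So the selection prescribes at most one assignment per block. Assign the remaining blocks arbitrarily. Each $C_j$ is then satisfied, since $P_j\in\mathcal P_j$. ∎

### Reducing from 3-SAT to ASP

The program $\Pi$ guesses a selection and then tries to derive the vertices of $V$ in topological order.

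**Selecting paths.** For each $j\in\{1,\dots,m\}$ and $P\in\mathcal P_j$ we use a *selector* atom $s^j_P$. Let $N^j_P$ abbreviate the list of all literals $\neg s^j_Q$ with $Q\in\mathcal P_j\setminus\{P\}$. The following standard rules choose one path per clause.
$$s^j_P\leftarrow N^j_P\qquad\text{for each } j \text{ and } P\in\mathcal P_j \tag{1}$$

**Checking acyclicity.** A vertex must wait for its predecessors on *all* selected paths. To keep the width small, it collects them one clause at a time. Each $u\in V$ gets a *chain* of atoms $r^0_u,\dots,r^m_u$, and we write $\mathit{done}_u$ for the last atom of this chain.
$$r^0_u\leftarrow\qquad\text{for each }u\in V \tag{2}$$
$$r^j_u\leftarrow r^{j-1}_u,\ \mathit{done}_w,\ N^j_P\qquad\text{for each }u\in V,\ j,\text{ and }P\in\mathcal P_j \tag{3}$$
$$\leftarrow\neg\,\mathit{done}_u\qquad\text{for each }u\in V \tag{4}$$
In Rules (3), $w$ is the predecessor of $u$ on $P$. If no edge of $P$ enters $u$, the atom $\mathit{done}_w$ is left out. This completes the construction.

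**Example 2.** For the cyclic selection of Example 1, where $\mathit{done}_u=r^2_u$, the reduct contains
$$r^1_A\leftarrow r^0_A,\mathit{done}_2;\quad \mathit{done}_A\leftarrow r^1_A,\mathit{done}_0;\quad \mathit{done}_1\leftarrow r^1_1,\mathit{done}_A;\quad \mathit{done}_2\leftarrow r^1_2,\mathit{done}_1 .$$
It has no other rules for these four heads, so none of them is derivable.

**Correctness and Runtime Analysis.** We verify the construction and bound its width. The lower bound then follows by choosing the block size.

**Theorem 1 (Correctness).** *$\Pi$ has an answer set if and only if $F$ is satisfiable.*

*Proof.* By Lemma 1, we may replace "$F$ is satisfiable" by "there is an acyclic selection". Say that a set $M$ of atoms *encodes* the selection $(P_1,\dots,P_m)$ if its selectors are exactly $s^1_{P_1},\dots,s^m_{P_m}$. In that case, a rule (1) or (3) for $j$ and $P$ survives in $\Pi^M$ exactly if $P=P_j$. So, apart from constraints, $\Pi^M$ consists of the facts $s^j_{P_j}$, the facts (2), and exactly one rule for each other chain atom $r^j_u$:
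$$r^j_u\leftarrow r^{j-1}_u,\mathit{done}_w\ \text{ if }(w,u)\text{ is an edge of }P_j,\qquad r^j_u\leftarrow r^{j-1}_u\ \text{ if no edge of }P_j\text{ enters }u. \tag{$*$}$$

"$\Rightarrow$": Let $M$ be an answer set, and fix $j$. If $M$ contained no selector for $j$, all these selectors would be facts of $\Pi^M$ and hence belong to $M$. If it contained two, all Rules (1) for $j$ would be deleted, and neither would be derivable. So $M$ encodes a selection.

By Rules (4), $M$ contains every $\mathit{done}_u$. Fix a derivation that lists $M$. By $(*)$, it lists all atoms of each chain, in their order. If $(w,u)$ is an edge of $P_j$, then by $(*)$ the atom $\mathit{done}_w$ precedes $r^j_u$, and therefore precedes $\mathit{done}_u$. Hence the order of the atoms $\mathit{done}_u$ in the derivation is a topological order of the selection.

"$\Leftarrow$": Given an acyclic selection, let $M$ consist of its $m$ selectors and all chain atoms. Then $M$ satisfies Rules (4) and contains all heads of $\Pi^M$. It remains to derive the atoms of $M$. Its selectors are facts. For the chains, process $V$ in topological order. When we reach $u$, the atom $\mathit{done}_w$ has been derived for every selected edge $(w,u)$. So (2) and $(*)$ derive the whole chain of $u$. ∎

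**Lemma 2 (Width).** *The primal graph of $\Pi$ has a path decomposition of width at most $3b+6d+2$.*

*Proof.* For $j=1,\dots,m$, take the bag
$$\chi(j):=\{r^{j-1}_u,\ r^j_u,\ \mathit{done}_u\mid u\in V\}\ \cup\ \{s^j_P\mid P\in\mathcal P_j\}.$$
It contains all atoms of Rules (1) and (3) for $j$, and Rules (2) and (4) have only one atom each. Each $\mathit{done}_u$ lies in all bags. Every other atom lies in one bag or in two consecutive bags. Finally, $|\chi(j)|\le 3(b+d+1)+3d$. ∎

**Theorem 2 (Lower bound).** *Unless ETH fails, consistency of normal or HCF programs $\Pi$ cannot be decided in time $2^{o(k\log k)}\cdot\mathrm{poly}(|\mathrm{at}(\Pi)|)$, where $k$ is the treewidth of the primal graph of $\Pi$. This remains true with $\|\Pi\|$ in place of $|\mathrm{at}(\Pi)|$.*

*Proof.* It suffices to consider an algorithm for normal programs with runtime $2^{k\log k/g(k)}\cdot\mathrm{poly}(\|\Pi\|)$, where $g\ge1$ is non-decreasing and unbounded. Given a 3-CNF formula $F$ with $n\ge2$ variables, choose
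$$\ell:=\lceil\tfrac12\log n\rceil,\qquad b:=\lceil n/\ell\rceil .$$
Then $d\le2\sqrt n$, so $\Pi$ can be built in polynomial time. By Lemma 2,
$$k=O(n/\log n+\sqrt n)=O(n/\log n),\qquad\text{and thus}\qquad k\log k=O(n).$$
If $k\le\sqrt n$, the exponent $k\log k/g(k)$ is at most $\sqrt n\log n$. Otherwise it is $O(n/g(\lceil\sqrt n\,\rceil))$. By Theorem 1, we have decided $F$ in time $2^{o(n)}$, so ETH fails. ∎

The proof uses only the upper bound on $k$ from Lemma 2, whose decomposition is an explicit path. Inspecting Rules (1)–(4), we therefore also get the following.

**Corollary 1 (Pathwidth lower bound).** *Theorem 2 also holds if $k$ is the pathwidth, or the width of a path decomposition supplied with the input. It holds even for normal programs with at most two positive body atoms per rule.*

## 4 The Lower Bound under a Weaker Hypothesis

A block needs its chain only while clauses still refer to it. Shortening the chains accordingly lets the reduction exploit a decomposition of the formula.

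**Theorem 3 (Pathwidth-awareness).** *Given a 3-CNF formula $F$ and a path decomposition of its primal graph of width $p\ge2$, one can compute in polynomial time a normal program that has an answer set if and only if $F$ is satisfiable, together with a path decomposition of its primal graph of width $O(p/\log p)$.*

*Proof.* Let $X_1,\dots,X_h$ be the given bags, in order.

*Localizing the formula.* We apply a standard copying step (cf. [11]). Introduce a variable $x_t$ for each $t$ and $x\in X_t$. The variables of a clause of $F$ form a clique, so they lie in a common bag $X_t$. Choose one such $t$, rewrite the clause over the copies $x_t$, and put it into *phase* $t$. For $t<h$ and $x\in X_t\cap X_{t+1}$, also put the clauses $\neg x_t\vee x_{t+1}$ and $x_t\vee\neg x_{t+1}$ into phase $t$.

Let $F'=C_1\wedge\dots\wedge C_m$ list these clauses phase by phase. The bags containing a variable are consecutive, so the added clauses make all its copies equal. Hence $F'$ is satisfiable if and only if $F$ is.

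*Choosing blocks.* Let $\ell:=\lceil\frac12\log p\rceil$, so that $d=2^\ell\le2\sqrt p$, and let $q:=\lceil(p+1)/\ell\rceil$. For each $t$, partition the copies $x_t$ that occur in $F'$ into at most $q$ blocks of size at most $\ell$. Define $V$ and $\mathcal P_j$ for $F'$ as in Section 3.

The *lifetime* of a block is the smallest interval containing all $j$ such that $C_j$ meets the block. Marks have lifetime $[1,m]$. Let $V_j$ be the set of vertices whose lifetime contains $j$. Every path in $\mathcal P_j$ lies within $V_j$. A block of bag $t$ meets only clauses of phases $t-1$ and $t$. So if $C_j$ is in phase $t$, all blocks in $V_j$ belong to bags $t$ and $t+1$. This gives $|V_j|\le2q+d+1$.

*Shortening the chains.* Give a vertex $u$ with lifetime $[a,z]$ the chain $r^{a-1}_u,\dots,r^z_u$, so that now $\mathit{done}_u=r^z_u$. Rule (2) for $u$ becomes the fact $r^{a-1}_u\leftarrow$, and Rules (3) for $u$ are generated only for $a\le j\le z$. Rules (1) and (4) keep their form.

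For every edge $(w,u)$ of a path in $\mathcal P_j$ we have $u\in V_j$, so the atom $r^j_u$ and its Rules (3) are still present. The proof of Theorem 1 therefore applies word for word.

*Bounding the width.* Take the bags of Lemma 2 with $V_j$ in place of $V$. In a rule (3) for $j$, both $u$ and its predecessor $w$, if there is one, lie in $V_j$. So $\chi(j)$ still contains all atoms of Rules (1) and (3) for $j$. The atom $\mathit{done}_u$ lies exactly in the bags of the lifetime of $u$, and every other atom lies in one bag or two consecutive bags. Each bag has size at most
$$3(2q+d+1)+3d=O(p/\log p).$$
All steps take polynomial time. ∎

**Corollary 2 (Lower bound under pw-ETH).** *Unless pw-ETH fails, consistency of normal or HCF programs $\Pi$ cannot be decided in time $2^{o_{\mathrm{eff}}(k\log k)}\cdot\mathrm{poly}(\|\Pi\|)$, where $k$ is the treewidth or the pathwidth of the primal graph of $\Pi$.*

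*Proof.* Suppose the exponent is at most $k\log k/g(k)$, with $g$ computable, non-decreasing, and unbounded. Formulas of width $p<2$ are 2-CNF formulas and can be decided in polynomial time. For $p\ge2$, apply Theorem 3, which gives $k\log k=O(p)$. Distinguish $k\le\sqrt p$ from $k>\sqrt p$ as in the proof of Theorem 2. In both cases the exponent is $O(p/f(p))$, where
$$f(p):=\min\{\lceil p^{1/4}\rceil,\ g(\lceil\sqrt p\,\rceil)\}.$$
This function is computable, non-decreasing, and unbounded, so pw-ETH fails. ∎

Lampis and Vasilakis [11] show that pw-ETH is equivalent to $\mathrm{XNLP}\not\subseteq\mathrm{FPT}$. By their result, an algorithm of the kind excluded in Corollary 2 would collapse the entire W-hierarchy to FPT.

Hecher [7] also translates normal programs of treewidth $k$ into formulas of treewidth $O(k\log k)$, and shows that this increase is optimal under ETH. That conclusion carries over as well.

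**Corollary 3 (Tightness of reductions to SAT).** *Unless pw-ETH fails, no polynomial-time reduction from consistency of normal programs to SAT maps programs of primal treewidth $k$ to CNF formulas of primal treewidth $o_{\mathrm{eff}}(k\log k)$. Unless ETH fails, the same holds with ordinary little-o.*

*Proof.* Satisfiability of a CNF formula of primal treewidth $w$ can be decided in time $2^{O(w)}$ times a polynomial [2, 16]. Composing this algorithm with such a reduction contradicts Corollary 2 or Theorem 2, respectively. ∎

## 5 Discussion, Conclusion, and Future Work

The reduction shows where the logarithmic factor comes from. All chain atoms are true in every answer set, so their truth values carry no information. What passes from one bag to the next is the order in which atoms are derived. Measured against about $\sqrt n$ marks, the position of one atom holds about $\frac12\log n$ bits. Thus $O(n/\log n)$ atoms per bag suffice to transport an assignment of $n$ variables past all clauses.

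Two questions remain outside the scope of this proof. Rules (3) have two positive body atoms, so they do not answer the question in [7] of whether one positive body atom per rule suffices for the lower bound. We have also made no attempt to optimize the constant in Theorem 3. A sharper version could determine the best constant in front of $k\log k$ under a suitably fine-grained hypothesis.
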